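# A Proximal Bundle Method for Lipschitz Convex Plus Nonconvex Problems: Calls to the Inexact Convex Oracle Are Bounded Independently of the Nonconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of a sum $f+h$ that is bounded below. The function $f$ is convex and $L$-Lipschitz, and its expensive oracle has slopes of norm at most $L$ and unknown total error $\sigma$. The function $h$ is nonconvex and cheap. The convergence theorem of Wang, Pang, Wu and Zhang for this problem assumes that a convexification parameter ends above the lower-$C^2$ threshold of $h$. We give a different bundle method that needs no threshold, only an approximate local solver for $h$ plus a quadratic. Such a solver exists for lower-$C^2$ or concave black-box functions, and for closed functions with a computable proximal map. For locally Lipschitz $h$, as the tolerances vanish, accumulation points of the outputs satisfy $0\in\partial_\sigma f+\partial_Ch$. Let $\Delta$ be the initial gap and $\rho\in[0,\infty]$ the unknown weak convexity modulus of $h$. For $\sigma\le\delta\le\Delta$ and $\epsilon\le L$, the method reaches linearization error $2\delta$ and residual $2\epsilon$ after
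$$O\big(L^2\Delta\,\epsilon^{-4}\min\{\rho+\epsilon^2/\delta,\ L^2/\delta\}\big)$$
calls to $f$. The bound thus stops growing at $\rho=L^2/\delta$. When $L/\epsilon$, $\rho\delta/\epsilon^2$ and $\Delta/\delta$ exceed an absolute constant, we prove a matching lower bound in high dimension. It applies to deterministic black-box methods allowed any dimension-independent number of calls to $h$.

**Keywords:** nonconvex and nonsmooth optimization; inexact oracles; proximal bundle method; oracle complexity; lower bounds

## 1. Introduction

This paper concerns the composite problem
$$\min_{x\in\mathbb R^N}\ \psi(x):=f(x)+h(x), \tag{1}$$
where $f:\mathbb R^N\to\mathbb R$ is convex and $h:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous. Evaluations of $f$ are expensive and inexact, as in Lagrangian relaxation and stochastic programming, while evaluations of $h$ are cheap. We therefore count calls to $f$.

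Kiwiel [5] developed noise management for convex bundle methods. Hare and Sagastizábal [2] treated nonconvexity by dynamic convexification, and [3,4] prove asymptotic results for nonconvex problems with inexact data. Wang, Pang, Wu and Zhang [1] combined convexification and noise management for (1) with a lower-$C^2$ function $h$. Their Theorems 1 and 2 assume a compact level set. They also assume that the convexification parameter settles at a value $\eta$ above the threshold of $h$, which the algorithm does not enforce. They conclude that accumulation points $\bar x$ satisfy
$$\psi(\bar x)\le\psi(z)+\tfrac\eta2\|z-\bar x\|^2+\sigma , \tag{2}$$
where $\sigma$ is the limiting oracle error. No rate is given. Moreover, (2) weakens as the nonconvexity grows: if $\psi$ is $G$-Lipschitz and $\eta\ge G^2/(2\sigma)$, then every point $\bar x$ satisfies it.

Rates are known for exact oracles. For a $G$-Lipschitz, $\rho$-weakly convex objective with initial gap $\Delta$, a point with Moreau envelope gradient at most $\epsilon$ can be found in $O(\rho G^2\Delta/\epsilon^4)$ calls [6]. The bundle methods of Liang, Monteiro and Zhang [7] and of Liao and Zheng [8] also have rate $\epsilon^{-4}$. Li and Pan [9] proved this bound optimal over a wide range of $\Delta$; see also [10]. The bound tends to infinity with $\rho$. Without control of $\rho$, no dimension-free number of calls finds a near-stationary point [11], and deterministic methods cannot even find a Goldstein stationary point in that way [12].

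These results charge every call to the whole objective. We count the two oracles separately, as gradient sliding does for convex problems [13]. Our results are the following.

- **A bound independent of the nonconvexity (Theorem 1).** Under the Lipschitz and local solver assumptions of Section 2, the method certifies approximate criticality. For $\sigma\le\delta\le\Delta$ and $\epsilon\le L$, it uses $O(L^4\Delta/(\delta\epsilon^4))$ calls to $f$, whatever $h$ and $N$ are. If $h$ is $\rho$-weakly convex, it also attains the bound in the abstract. It is given none of $\rho$, $\sigma$, $\Delta$.
- **Stronger limit points, with no threshold hypothesis (Theorem 2).** For locally Lipschitz $h$, accumulation points satisfy $0\in\partial_\sigma f(\bar x)+\partial_Ch(\bar x)$. This gives (2) for every $\eta$ on every open convex neighborhood of $\bar x$ where $h+\frac\eta2\|\cdot\|^2$ is convex.
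- **Optimality (Theorem 3).** For the methods and parameter range stated in the abstract, the count is sharp on both sides of $\rho=L^2/\delta$. This holds even for exact oracles and smooth $h$.

The method differs from that of [1]. It takes $L$ as an input, and we do not optimize its number of calls to $h$.

Several ingredients are borrowed. Single aggregate cuts are classical; see [14]. Contracted subproblems come from Doikov and Nesterov [15]; see also [16]. Our linearized mode is a nonconvex Frank–Wolfe step [17] on a local Moreau envelope, and is close to the smoothing method of [18]. The lower bound uses resisting oracles and chains [20,21], and its blocks and progress gates have the same form as those of Li and Pan [9]. To our knowledge, the saturation of the optimal cost, its attainment with unknown errors, and the gauge construction that proves it sharp are new.

Section 2 gives the preliminaries and Section 3 the algorithm. Section 4 proves convergence, Section 5 constructs the worst-case problems, and Section 6 concludes.

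## 2. Preliminaries

### 2.1. Optimality Measure and Local Solver

We write $\partial h$ for the limiting subdifferential. For locally Lipschitz $h$, $\partial_Ch=\operatorname{conv}\partial h$ is the Clarke subdifferential. The $\delta$-subdifferential of convex analysis is $\partial_\delta f$.

The function $h$ is $\rho$-weakly convex if $h+\frac\rho2\|\cdot\|^2$ is convex. We allow $\rho=\infty$, which imposes no condition. A lower-$C^2$ function on $\mathbb R^N$ is weakly convex near each point [22, Theorem 10.33]. By compactness, it is weakly convex and Lipschitz on each ball.

**Assumption 1.** The function $f$ is $L$-Lipschitz, the slopes returned by its oracle have norm at most $L$, and $\Delta:=\psi(x^0)-\inf\psi<\infty$.

For $\mu>0$ and a vector $s$, which will be a subgradient of $h$ or an approximation of one, define
$$E_\mu(x,s):=f(x)-\min_z\Big\{f(z)+\langle s,z-x\rangle+\tfrac\mu2\|z-x\|^2\Big\}.$$
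The parameter $\mu$ is unrelated to $h$ and may be as small as desired.

**Lemma 1.** *We have*
$$E_\mu(x,s)=\min_\ell\Big\{f(x)-\ell(x)+\frac{\|\nabla\ell+s\|^2}{2\mu}\Big\},$$
*where $\ell$ ranges over the affine minorants of $f$. In particular, if $E_\mu(x,s)\le t$, then some $g\in\partial_tf(x)$ satisfies $\|g+s\|\le\sqrt{2\mu t}$.*

**Proof.** Replacing $f(z)$ by $\ell(z)$ in the definition gives "$\le$". Equality holds for the tangent at the minimizer $z^*$ with slope $-s-\mu(z^*-x)$. □

For $r>0$, let
$$\partial^rh(x):=\operatorname{conv}\{s'\in\partial h(x'):\ \|x'-x\|\le r,\ h(x)-h(x')-\langle s',x-x'\rangle\le r\}.$$
If $h$ is $\rho$-weakly convex with $\rho<\infty$ and $s\in\partial^rh(x)$, then averaging the subgradient inequalities gives
$$h(z)\ge h(x)+\langle s,z-x\rangle-\rho\|z-x\|^2-r-\rho r^2\quad\text{for all }z. \tag{3}$$

**Assumption 2.** For each $r>0$, a routine $\mathrm{Solve}(a,b,x^\circ)$ is available. Given $a\in\mathbb R^N$, $b>0$ and $x^\circ\in\operatorname{dom}h$, it returns $x$ and $s\in\partial^rh(x)$ such that, with $H:=h+\frac b2\|\cdot-a\|^2$,
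$$H(x)\le H(x^\circ),\qquad\|s+b(x-a)\|\le r. \tag{4}$$

The routine does not call $f$, and it need not find a global minimizer.

**Lemma 2.** *Under Assumption 1, Assumption 2 holds in each of the following cases:*

*(i) a point of the proximal map of $h$ can be computed;*

*(ii) $h$ is finite and concave, and is given by an exact first-order black box;*

*(iii) $h$ is lower-$C^2$ on $\mathbb R^N$, and is given by an exact first-order black box.*

**Proof.** Since $h\ge\inf\psi-f$, the function $H$ is coercive.

In case (i), take a minimizer $x$ of $H$ and $s=b(a-x)\in\partial h(x)$.

In case (ii), take $s\in\partial_Ch(x)$ and replace $x$ by $a-s/b$ until (4) holds. Each replacement lowers $H$ by at least $r^2/(2b)$.

In case (iii), we use a shortest-subgradient loop in the manner of [19,23]. Start with $x=x^\circ$, $t=\min\{r,r/(2b)\}$ and $v\in\partial H(x)$. While $\|v\|>r/2$, put $x'=x-tv/\|v\|$, obtain $s'\in\partial h(x')$, and put $v'=s'+b(x'-a)$. Then perform the first applicable action:

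- (a) If $H(x')\le H(x)-t\|v\|/4$, replace $(x,v)$ by $(x',v')$.
- (b) If $\langle v',v\rangle\le\|v\|^2/2$ and $h(x)-h(x')-\langle s',x-x'\rangle\le r$, replace $v$ by the shortest vector of the segment $[v,v']$.
- (c) Halve $t$.

On exit, the convex combination that defines $v$ gives an $s\in\partial^rh(x)$ satisfying (4).

All points visited lie in a fixed open ball. On it, $H$ is $\rho'$-weakly convex and $h,H$ are $M$-Lipschitz, for some $\rho',M>0$. If (a) fails, weak convexity gives $\langle v',v\rangle/\|v\|\le\|v\|/4+\rho't/2$. Hence (c) cannot occur once $t\le\min\{r/(4\rho'),r/(2M)\}$. So $t$ stays bounded away from zero, and (a) occurs finitely often. Each action (b) lowers $\|v\|^2$ by at least $\|v\|^4/(16M^2)$. The loop therefore ends. □

Case (i) includes $\ell_0$ penalties and rank constraints. Case (ii) covers DC problems, whose concave part need not be lower-$C^2$.

### 2.2. Inexact Information and Model Construction

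At a point $y$, the upper oracle of [1] returns an affine function $\ell_y$ with $\ell_y(y)\ge f(y)-\theta$ and $\ell_y\le f+\theta'$. Repeated calls may give different answers. The total error is $\sigma:=\theta+\theta'\ge0$. Adding the constant $\theta'$ to $f$ changes none of our statements, so we may assume
$$\ell_y\le f,\qquad \ell_y(y)\ge f(y)-\sigma. \tag{5}$$

The method keeps a center $w$, an estimate $u$ of $f(w)$, an anchor $\hat x\in\operatorname{dom}h$, a step size $\alpha$ and an aggregate cut $\ell\le f$. Given $\mu>0$ and $0<\delta\le L^2/\mu$, put
$$\kappa=\frac{L^2}{\mu\delta},\quad\nu=\frac\mu8,\quad\beta=\frac{32L^2}\delta,\quad\bar\alpha=\frac\nu{2\beta}=\frac1{512\kappa},\quad\Lambda=\frac{8L^2}\nu=64\kappa\delta,\quad J=\Big\lceil\frac{300\Lambda}\delta\Big\rceil .$$
Choose any $r>0$ small enough that
$$\xi:=\frac{2r^2}\nu+\frac r{\bar\alpha}+\frac{\nu r^2}{8\bar\alpha^2}\le\frac{\delta^2}{64\Lambda}. \tag{6}$$
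Since $\kappa\ge1$, this implies $\xi\le\delta/8$, $r\le\delta$ and $r\le L$.

The model is $\ell+R$, where
$$R(y)=\frac\nu2\|y-w\|^2+\begin{cases}\alpha^{-1}\big[h(w+\alpha(y-w))-h(w)\big],&\alpha>\bar\alpha\quad\text{(contracted mode)},\\ \langle\hat s,y-w\rangle,&\alpha\le\bar\alpha\quad\text{(linearized mode)}.\end{cases}$$
Here $\hat s$ is supplied by the local solver. Contraction multiplies the weak convexity modulus by $\alpha$, so it plays the role of convexification. Once $\alpha$ reaches $\bar\alpha$, the method stops trying to convexify $h$.

## 3. Algorithm

**Algorithm 1.**

**Step 0 (Initialization).** Set $w=\hat x=x^0$, $u=\ell_{x^0}(x^0)$ and $\alpha=1/2$.

**Step 1 (New cycle).** In linearized mode, set $(\hat x,\hat s):=\mathrm{Solve}(w,\beta,\hat x)$. In both modes, call the oracle at $w$ and set $\ell=\ell_w$, $j=0$.

**Step 2 (Trial point).** Let $g=\nabla\ell$.

- In contracted mode, set $(x,s)=\mathrm{Solve}(w-\alpha g/\nu,\ \nu/\alpha,\ w)$ and $y=w+(x-w)/\alpha$.
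- In linearized mode, set $(x,s)=(\hat x,\hat s)$ and $y=w-(g+s)/\nu$.

Call the oracle at $y$. Put $F=\ell_y(y)$, $e=F-\ell(y)$ and $p=u-\ell(y)-R(y)$.

**Step 3 (Stopping test).** Let $U=(1-\alpha)u+\alpha F$ in contracted mode, and $U=u+L\|x-w\|$ in linearized mode. Return $(x,s)$ if
$$V:=U-\ell(x)+\|g+s\|^2/(2\mu)\le\delta .$$

**Step 4 (Serious step).** If $p-e\ge\delta/4$, set $w:=w+\alpha(y-w)$ and $u:=(1-\alpha)u+\alpha F$, set $\hat x:=w$ if the mode is contracted, and go to Step 1.

**Step 5 (Null step).** Set $\ell:=(1-\lambda)\ell+\lambda\ell_y$ with $\lambda=\min\{1,\max\{e,0\}/\Lambda\}$, and increase $j$ by one. If $j<J$, go to Step 2. Otherwise halve $\alpha$ and go to Step 1.

**Remark 1.** The estimate $u$ is an average of oracle values, and it is never reset to the oracle value at $w$. This keeps the errors from accumulating, so no noise management step is needed.

We first treat the serious steps, using the potential
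$$\Pi:=u+h(\hat x)+\tfrac\beta2\|w-\hat x\|^2 .$$

**Lemma 3.** *Under Assumptions 1 and 2, throughout the run,*
$$f(w)\le u+\sigma,\qquad\psi(\hat x)-\sigma-\delta/64\le\Pi\le\psi(x^0).$$
*The potential never increases, and each serious step lowers it by at least $\alpha\delta/8$.*

**Proof.** The first inequality follows by induction from (5) and the convexity of $f$. It gives
$$\Pi\ge\psi(\hat x)-\sigma-L\|w-\hat x\|+\tfrac\beta2\|w-\hat x\|^2\ge\psi(\hat x)-\sigma-\delta/64 .$$
Initially $\Pi\le\psi(x^0)$, and Step 1 does not increase $\Pi$, by (4).

At a serious step, $F-u+R(y)=e-p\le-\delta/4$. In contracted mode $\hat x=w$ before and after the step. So $\Pi$ changes by
$$\alpha(F-u)+h(x)-h(w)\le\alpha(F-u+R(y))\le-\alpha\delta/4 .$$
In linearized mode, put $d=y-w$. We have $\|\beta(w-\hat x)-\hat s\|\le r$ and $\alpha\beta\le\nu/2$. So $\Pi$ changes by at most
$$\alpha\big[F-u+\langle\hat s,d\rangle+r\|d\|+\tfrac\nu4\|d\|^2\big]\le\alpha\big[F-u+R(y)+r^2/\nu\big]\le-\alpha\delta/8 .\qquad\square$$

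Call a cycle *regular* if it is in linearized mode, or if $h$ is $\rho$-weakly convex with $\alpha\rho\le\nu/8$. The algorithm does not need to recognize regular cycles.

**Lemma 4.** *At each trial point of a regular cycle,*
$$(\ell+R)(y')\ge(\ell+R)(y)+\tfrac\nu4\|y'-y\|^2-\xi\quad\text{for all }y', \tag{7}$$
*and, for some $\alpha'\in[0,1/2]$,*
$$V\le(1-\alpha')p+\alpha'e+\delta/4. \tag{8}$$

**Proof.** *Contracted mode.* By (4), $\|g+s+\nu(y-w)\|\le r$. Apply (3) at $z=w+\alpha(y'-w)$ and put $t=\|y'-y\|$. This gives
$$(\ell+R)(y')-(\ell+R)(y)\ge(\tfrac\nu2-\alpha\rho)t^2-rt-\frac{r+\rho r^2}\alpha .$$
Now (7) follows from $rt\le\nu t^2/8+2r^2/\nu$, $\alpha\rho\le\nu/8$ and $\alpha>\bar\alpha$.

Since $R(w)=0$, taking $y'=w$ in (7) yields
$$p\ge u-\ell(w)+\tfrac\nu4\|y-w\|^2-\xi. \tag{9}$$
Also $\|g+s\|^2/(2\mu)\le\frac\nu8\|y-w\|^2+r^2/\mu$. As $\alpha\le1/2$,
$$V=(1-\alpha)(u-\ell(w))+\alpha e+\frac{\|g+s\|^2}{2\mu}\le(1-\alpha)p+\alpha e+2\xi .$$
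This proves (8) with $\alpha'=\alpha$.

*Linearized mode.* The point $y$ minimizes the $\nu$-strongly convex function $\ell+R$. So (7) and (9) hold, and
$$p=u-\ell(w)+4\|g+s\|^2/\mu .$$
By (4), $\beta\|x-w\|\le\|s\|+r\le\|g+s\|+2L$. Young's inequality then gives
$$2L\|x-w\|\le\frac{\|g+s\|^2}{2\mu}+\frac{2\mu L^2}{\beta^2}+\frac{4L^2}\beta\le\frac{\|g+s\|^2}{2\mu}+\frac\delta4 .$$
Hence $V\le u-\ell(w)+\|g+s\|^2/\mu+\delta/4\le p+\delta/4$, which is (8) with $\alpha'=0$. □

## 4. Convergence Theory

We next bound the number of null steps.

**Lemma 5.** *If $\sigma\le L^2/\mu$, a regular cycle contains fewer than $J$ null steps.*

**Proof.** At a null step, both tests have failed. By (8),
$$(1-\alpha')p+\alpha'e>3\delta/4,\qquad p<e+\delta/4 .$$
These imply $e>\delta/2$. If $p<0$, the first also implies $|p|<e$, because $\alpha'\le1/2$. For either sign of $p$, therefore,
$$e\ge(|p|+\delta)/4. \tag{10}$$

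Let $y_+$ and $p_+$ belong to the next trial of the cycle, and put $t=\|y_+-y\|$. The function $\ell_y-\ell$ is $2L$-Lipschitz and equals $e$ at $y$. By (7),
$$p-p_+\ge\tfrac\nu4t^2-\xi+\lambda(e-2Lt)\ge\lambda e-\tfrac\Lambda2\lambda^2-\xi. \tag{11}$$
The value of $\lambda$ in Step 5 maximizes the right side over $[0,1]$. Comparison with $\lambda=1$ gives $p_+\le\Lambda/2+\delta/4+\xi\le\Lambda$. By (9) and Lemma 3, we always have $p\ge-\sigma-\xi\ge-\Lambda$.

Thus $|p|\le\Lambda$ after the first null step. From then on, comparison with $\lambda=(|p|+\delta)/(4\Lambda)$ in (11), together with (6) and (10), gives
$$p_+\le p-\frac{(|p|+\delta)^2}{64\Lambda}.$$

Group these later null steps by the sign of $p$ and by the integer $k\ge0$ for which $2^k\delta\le|p|+\delta<2^{k+1}\delta$. In a nonempty group, $2^k\delta\le2\Lambda$, and the values of $p$ lie in an interval of length $2^k\delta$. The group therefore has at most
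$$1+\frac{64\Lambda}{2^k\delta}\le\frac{66\Lambda}{2^k\delta}$$
members. Summing, the cycle has at most $1+264\Lambda/\delta<J$ null steps. □

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\max\{\sigma,\delta\}\le L^2/\mu$. Let $h$ be $\rho$-weakly convex, where $\rho=\infty$ is allowed. Then Algorithm 1 stops and returns $x$ and $s\in\partial^rh(x)$ with*
$$E_\mu(x,s)\le\sigma+\delta,\qquad\psi(x)\le\psi(x^0)+2\sigma+\delta .$$
*The number of calls to $f$ is at most*
$$C\,\kappa\,\min\Big\{1+\frac\rho\mu,\ \kappa\Big\}\Big(1+\frac{\Delta+\sigma}\delta\Big),\qquad\kappa=\frac{L^2}{\mu\delta}, \tag{12}$$
*where $C$ is an absolute constant. This bound does not depend on $r$. If the local solver returns elements of $\partial h(x)$, then $s\in\partial h(x)$.*

**Proof.** By Lemma 5, $\alpha$ is halved only when $\alpha>\bar\alpha$ and $\alpha\rho>\nu/8$. Hence, at all times,
$$1/\alpha\le\max\{2,\min\{128\rho/\mu,\,1024\kappa\}\}\le\Gamma:=1024\min\{1+\rho/\mu,\ \kappa\}.$$
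So there are at most $\log_2\Gamma$ halvings. By Lemma 3, there are at most $8\Gamma(\Delta+\sigma+\delta)/\delta$ serious steps. Every cycle except the last ends with one of these events, and each cycle makes at most $J+1=O(\kappa)$ calls. This proves termination and (12).

At termination, $f(x)\le U+\sigma$. This follows from convexity in contracted mode and from the Lipschitz bound in linearized mode. Lemma 1 now gives $E_\mu(x,s)\le V+\sigma\le\sigma+\delta$.

In linearized mode, the bound on $\psi(x)$ follows from Lemma 3. In contracted mode, the stopping test gives $f(x)\le\ell(x)+\sigma+\delta$, while (4) gives
$$\ell(x)+h(x)\le\ell(w)+h(w)\le\psi(w)\le\Pi+\sigma\le\psi(x^0)+\sigma .$$
In both modes, $(x,s)$ is an output of the local solver. □

For $\sigma\le\delta\le\Delta$ and $\epsilon\le L$, take $\mu=\epsilon^2/\delta$. Lemma 1 then supplies $g\in\partial_{2\delta}f(x)$ with $\|g+s\|\le2\epsilon$, and (12) becomes the bound in the abstract.

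**Remark 2.** Theorem 1 contains the known rate for Moreau stationarity as a bound on calls to $f$. Let $\sigma=0$ and $\mu=\rho\in(0,\infty)$. By (3) and (6), $x$ minimizes the $2\rho$-strongly convex function $\psi+\frac{3\rho}2\|\cdot-x\|^2$ to within $2\delta$. The corresponding Moreau envelope therefore has gradient norm at most $\sqrt{18\rho\delta}$ at $x$. Making this at most $\epsilon\le L$ costs $O(L^2\epsilon^{-2}(1+\rho\Delta\epsilon^{-2}))$ calls to $f$. No Lipschitz constant of $h$ appears.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $h$ be locally Lipschitz. Run Algorithm 1 from $x^0$ with parameters $\mu_k,\delta_k\to0$. Suppose run $k$ has total oracle error $\sigma_k$, where $\max\{\sigma_k,\delta_k\}\le L^2/\mu_k$ and $\sigma:=\limsup_k\sigma_k<\infty$. Then every accumulation point $\bar x$ of the outputs satisfies*
$$0\in\partial_\sigma f(\bar x)+\partial_Ch(\bar x). \tag{13}$$
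*If $h+\frac\eta2\|\cdot\|^2$ is convex on an open convex set $\mathcal O\ni\bar x$, then (2) holds for all $z\in\mathcal O$. Accumulation points exist if $\mathcal T:=\{\psi\le\psi(x^0)+M_0\}$ is bounded for some $M_0>2\sigma$.*

**Proof.** Let $(x_k,s_k)$ be the outputs, and pass to a subsequence with $x_k\to\bar x$. By (6), $r_k\to0$. The map $\partial_Ch$ is locally bounded and upper semicontinuous, with compact convex values. So a further subsequence satisfies $s_k\to\bar s\in\partial_Ch(\bar x)$.

By Theorem 1, for every $z$,
$$f(x_k)\le f(z)+\langle s_k,z-x_k\rangle+\tfrac{\mu_k}2\|z-x_k\|^2+\sigma_k+\delta_k .$$
In the limit, $f(\bar x)\le f(z)+\langle\bar s,z-\bar x\rangle+\sigma$, which proves (13). For $z\in\mathcal O$, adding
$$h(\bar x)\le h(z)-\langle\bar s,z-\bar x\rangle+\tfrac\eta2\|z-\bar x\|^2$$
gives (2). The last claim follows from the bound on $\psi(x_k)$ in Theorem 1. □

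**Remark 3.** In [1], $f$ is only finite and convex, $h$ is lower-$C^2$, and $\mathcal T$ is compact. This setting reduces to Theorem 2 when $M_0>2\sigma$ and the constants $D,L,M$ below are known.

Let $\mathcal T$ lie in the ball of radius $D/2$ about the origin, and let $f$ be $L$-Lipschitz on the closed concentric ball $X$ of radius $D$. Put
$$\tilde f(y)=\min_{z\in X}\{f(z)+L\|y-z\|\},\qquad\tilde h=\max\{h,\ M(\|\cdot\|^2-D^2/2)\}.$$
For large $M$, these agree with $f,h$ near $\mathcal T$, and $\mathcal T$ remains the level set. The function $\tilde h$ is lower-$C^2$.

To query $\tilde f$ at $y$, run Kelley's cutting-plane method on its defining problem. Stop when the new oracle value exceeds the model $\check f$ by at most $\delta_k$. This takes finitely many calls, because $X$ is compact and the oracle slopes on $X$ are bounded. Return a tangent at $y$ to $\min_{z\in X}\{\check f(z)+L\|\cdot-z\|\}$. Its slope has norm at most $L$, and its total error is at most $\sigma_k+\delta_k$. After this reduction, (12) counts calls to $\tilde f$.

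## 5. Worst-Case Problems

This section proves that (12) is sharp. The letters $y,z,v$ are reused for coordinates.

### 5.1. Construction

Fix an even integer $m$, a real number $n\in[1,m]$ and an integer $K\ge n$. Let
$$\omega(t)=\max_{0\le\pi\le1}\{\pi t-\pi^2/2\}.$$
Thus $\omega$ equals $0$, $t^2/2$ and $t-1/2$ on $(-\infty,0]$, $[0,1]$ and $[1,\infty)$, respectively, and $(\omega')^2\le2\omega$. Let $q$ equal $0$, $3t^2-2t^3$ and $1$ on the same intervals. Define
$$\varphi(t)=\omega(t-1)+\tfrac32,\qquad B(t)=\omega(t+2)-\omega(t-3),\qquad\Theta(t)=t-n\,\omega(t/n-1).$$
All three have derivatives in $[0,1]$, and:

- $\varphi(t)\ge t$ for all $t$, while $\varphi=3/2$ and $\varphi'=0$ on $(-\infty,1]$;
- $0\le B\le5$, and $B'=1$ on $[-1,3]$;
- $\Theta\le2n$, $\Theta'=1$ on $[0,n]$, and $\Theta'=0$ on $[2n,\infty)$.

A point $x\in\mathbb R^{K(m+1)}$ consists of $K$ blocks $(z_i,y_{i1},\dots,y_{im})$. Write $Y_{ij}=\sqrt m\,y_{ij}$ and $v_{ij}=z_i-Y_{ij}$.

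The convex term is a multiple of a gauge. Put
$$A_{ij}(x)=\frac1m\sum_{k<i}\sum_{l=1}^m\omega(v_{kl})+\omega(v_{ij}),\qquad A=\max_{i,j}A_{ij},$$
$$\gamma(x)=\inf\{t>0:A(x/t)\le n\},\qquad f_0=4n\gamma .$$

For the nonconvex term, put $G_0=1$ and
$$G_i=q\Big(\frac4m\sum_jq(Y_{ij})-2\Big),\qquad S=\frac1m\sum_{i,j}\omega\big(z_i-\varphi(Y_{ij})\big),$$
$$h_0=\sum_{i=1}^K\big[\omega(-z_i)-G_{i-1}B(z_i)\big]-\Theta(S).$$
Since $\varphi(t)\ge t$,
$$S\le\frac1m\sum_{i,j}\omega(v_{ij})\le A. \tag{14}$$
With $\pi_{ij}:=\Theta'(S)\,\omega'(z_i-\varphi(Y_{ij}))\in[0,1]$, the partial derivatives are
$$\frac{\partial h_0}{\partial z_i}=-\omega'(-z_i)-G_{i-1}B'(z_i)-\frac1m\sum_j\pi_{ij},\qquad\frac{\partial h_0}{\partial y_{ij}}=\frac{\pi_{ij}\varphi'(Y_{ij})}{\sqrt m}-B(z_{i+1})\frac{\partial G_i}{\partial y_{ij}}. \tag{15}$$
The last product is nonnegative, and it is omitted when $i=K$.

**Lemma 6.** *The function $f_0$ is sublinear and $8\sqrt m$-Lipschitz. The gradient of $h_0$ is $C_0$-Lipschitz for an absolute constant $C_0$. The initial gap of $f_0+h_0$ at the origin is at most $7K$.*

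**Proof.** The function $A$ is convex, and $A(x)\le\|x\|^2+\sqrt{2m}\,\|x\|$. Since $n\le m$, the set $\{A\le n\}$ contains the ball of radius $n/(2\sqrt m)$ about the origin. This proves the first claim.

The map $y_i\mapsto\frac1m\sum_jq(Y_{ij})$ has a gradient that is $6$-Lipschitz and has norm at most $3/2$. Hence each bracket in $h_0$ has a Lipschitz gradient with an absolute constant. The brackets depend on disjoint groups of variables $(y_{i-1},z_i)$, so the same is true of their sum.

The function $S$ is a sum over blocks. If block $i$ changes by $(d_z,d_y)$, then $\partial S/\partial z_i$ changes by at most $|d_z|+\|d_y\|$, and $\nabla_{y_i}S$ by at most $|d_z|+2\|d_y\|$. So $\nabla S$ is $3$-Lipschitz. Moreover, $(\omega')^2\le2\omega$ gives $\|\nabla S\|^2\le4S$. The function $\Theta'$ is $1/n$-Lipschitz and constant on $[2n,\infty)$. Differentiating along segments shows that $\Theta'(S)\nabla S$ is $11$-Lipschitz.

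Finally, $(f_0+h_0)(0)\le0$ and $f_0+h_0\ge-5K-2n$. □

Let $T=Km/2$. For $t=(i-1)m/2+j$ with $1\le i\le K$ and $0\le j<m/2$, let $\mathcal V_t$ be the coordinate subspace of all blocks before $i$, together with $z_i,y_{i1},\dots,y_{ij}$. Let $\mathcal V_T$ be the whole space. The next lemma shows that only calls to $f_0$ reveal new coordinates.

**Lemma 7.** *There is a selection $g_0(x)\in\partial f_0(x)$ such that, for $t<T$ and $x\in\mathcal V_t$,*
$$g_0(x)\in\mathcal V_{t+1},\qquad\nabla h_0(x)\in\mathcal V_t,\qquad G_K(x)=0 .$$

**Proof.** If $\gamma(x)=0$, take $g_0(x)=0$. Otherwise put $x'=x/\gamma(x)$, so that $A(x')=n$. Let $\bar g$ be the gradient at $x'$ of the lexicographically first piece of $A$ that is active there. By convexity, $\langle\bar g,x'\rangle\ge A(x')-A(0)=n$, and $x'$ maximizes $\langle\bar g,\cdot\rangle$ over $\{A\le n\}$. Hence
$$g_0(x):=4n\,\bar g/\langle\bar g,x'\rangle\in\partial f_0(x).$$

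Let $x\in\mathcal V_t$, with $t=(i-1)m/2+j$. At $x'$, each piece $A_{kl}$ with $k>i$ equals the average of $A_{i1},\dots,A_{im}$. The pieces $A_{il}$ with $l>j$ are all equal. The first active pair is therefore at most $(i,j+1)$, and $g_0(x)\in\mathcal V_{t+1}$.

For $k\ge i$, fewer than $m/2$ of the $Y_{kl}$ are nonzero, so $G_k=0$. The claim about $\nabla h_0$ now follows from (15), since $q'(0)=\varphi'(0)=\omega'(0)=\omega'(-3/2)=0$. □

**Lemma 8.** *Let $E^0$ be the optimality measure of $f_0$ with $\mu=1/(64n)$. If $G_K(x)<1$, then $E^0(x,\nabla h_0(x))>n/2$.*

**Proof.** Suppose otherwise. Since $f_0$ is positively homogeneous, Lemma 1 gives a vector $g$ such that
$$\langle g,\cdot\rangle\le f_0,\qquad\langle g,x\rangle\ge f_0(x)-n/2,\qquad\|\zeta\|\le1/8,\quad\text{where }\zeta:=g+\nabla h_0(x). \tag{16}$$
Let $d_i$ have entries $z_i=1$ and $y_{ij}=1/\sqrt m$ for all $j$, and zeros elsewhere. The function $f_0$ vanishes at $\pm d_i$ and at the unit vector of each coordinate $y_{ij}$. Therefore
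$$\langle g,d_i\rangle=0,\qquad c_{ij}:=-g_{y_{ij}}/\sqrt m\ge0,\qquad\langle g,x\rangle=\sum_{i,j}c_{ij}v_{ij}. \tag{17}$$

*Case 1: $S(x)\le n$.* Then $\Theta'(S)=1$. Let $i$ be the first index with $G_i<1$, so that $G_{i-1}=1$. By (15),
$$\langle\nabla h_0(x),d_i\rangle\le-\omega'(-z_i)-B'(z_i)-\frac1m\sum_j\pi_{ij}\big(1-\varphi'(Y_{ij})\big).$$
Every term on the right is nonpositive. If $z_i\le3$, the first two sum to at most $-1$. Suppose $z_i>3$. Since $G_i<1$, more than $m/4$ indices $j$ have $Y_{ij}<1$, and for them $\pi_{ij}=1$ and $\varphi'(Y_{ij})=0$.

In either situation, $\langle\zeta,d_i\rangle=\langle\nabla h_0(x),d_i\rangle\le-1/4$. This contradicts $\|\zeta\|\,\|d_i\|\le\sqrt2/8$.

*Case 2: $S(x)>n$.* By (14), $\gamma:=\gamma(x)\ge1$. Put $\bar v_{ij}=\max\{v_{ij},0\}/\gamma$. Since $A(x/\gamma)=n$,
$$\frac1m\sum_{i,j}\omega(\bar v_{ij})\le n,\qquad\bar v_{ij}\le n+\tfrac12 .$$
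For $t\ge0$ we have $t^2\le2\max\{1,t\}\,\omega(t)$. Hence $\frac1m\sum\bar v_{ij}^2\le4n^2$. Also,
$$\frac1m\sum_{i,j}\frac{\pi_{ij}^2}2\le\Theta'(S)^2S\le2n .$$
By (15), $c_{ij}\le\pi_{ij}/m+|\zeta_{y_{ij}}|/\sqrt m$. Now use (17), the inequality $\pi t\le\pi^2/2+\omega(t)$, and Cauchy–Schwarz:
$$\frac{\langle g,x\rangle}\gamma\le\sum_{i,j}c_{ij}\bar v_{ij}\le2n+n+2n\|\zeta\|\le\frac{13}4n .$$
But (16) gives $\langle g,x\rangle/\gamma\ge4n-n/2=\frac72n$, a contradiction. □

### 5.2. The Lower Bound

Let $\mathcal P_N(L,\rho,\Delta)$ be the class of problems (1) on $\mathbb R^N$ in which $f$ is convex and $L$-Lipschitz, $\nabla h$ is $\rho$-Lipschitz, and $\psi(0)-\inf\psi\le\Delta$. The two functions are accessed only through separate exact oracles. Each returns a value and one subgradient, and the choice of subgradient is part of the problem.

**Theorem 3.** *There are absolute constants $c,C_1>0$ with the following property. Let $\kappa=L^2/(\mu\delta)$, assume $\min\{\kappa,\rho/\mu,\Delta/\delta\}\ge C_1$, and let $Q$ be any positive integer. Let $N$ be sufficiently large in terms of these parameters and $Q$.*

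*Suppose a deterministic method makes at most $Q$ oracle calls in total and returns, for every problem in $\mathcal P_N(L,\rho,\Delta)$, a point $x$ with $E_\mu(x,\nabla h(x))\le\delta$. Then on some problem of this class it calls $f$ at least*
$$c\,\kappa\,\min\Big\{\frac\rho\mu,\ \kappa\Big\}\frac\Delta\delta$$
*times.*

**Proof.** Let $m$ be the largest even integer not exceeding $\kappa/8192$. Put
$$n=\min\Big\{m,\frac\rho{64C_0\mu}\Big\},\qquad K=\Big\lfloor\frac{n\Delta}{14\delta}\Big\rfloor,\qquad a=\frac{2\delta}n,\qquad b=\sqrt{\frac a{64n\mu}} .$$
For $C_1$ large enough, $1\le n\le\min\{m,K\}$, and $T=Km/2$ is at least the claimed bound.

For an $N\times K(m+1)$ matrix $W$ with orthonormal columns, set
$$f(x)=af_0(W^\top x/b),\qquad h(x)=ah_0(W^\top x/b),$$
with the subgradient selection induced by $g_0$. By Lemma 6:

- the squared Lipschitz constant of $f$ is at most $8192\,m\mu\delta\le L^2$;
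- the Lipschitz constant of $\nabla h$ is at most $64C_0n\mu\le\rho$;
- the initial gap is at most $7Ka\le\Delta$.

Take $N\ge K(m+1)+Q+1$. We choose $W$ while the method runs. Fix the column of $\mathcal V_0$ at the start. At call number $t+1$ to $f$, choose the new columns of $\mathcal V_{t+1}$ orthogonal to the earlier columns and to all queries so far, including the current one. If the method stops before $T$ calls to $f$, choose the remaining columns in the same way, and also orthogonal to the output.

A query $x$ made after $t<T$ calls to $f$ then satisfies $W^\top x\in\mathcal V_t$. By Lemma 7, its reply involves only columns chosen by the time the reply is given. So all replies are correct for the final matrix $W$.

Suppose the method stops before $T$ calls to $f$. For its output $x$, the point $x'=W^\top x/b$ satisfies $G_K(x')=0$. The minimizing displacement in the definition of $E_\mu$ lies in the range of $W$, and $\mu b^2/a=1/(64n)$. By Lemma 8,
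$$E_\mu(x,\nabla h(x))=aE^0(x',\nabla h_0(x'))>an/2=\delta .$$
This contradicts the guarantee of the method. □

**Remark 4.** Algorithm 1 is one of the methods covered by Theorem 3. On $\mathcal P_N(L,\rho,\Delta)$, implement $\mathrm{Solve}(a,b,x^\circ)$ by gradient descent with step $1/(\rho+b)$. It returns $s=\nabla h(x)$ after at most $1+2(\rho+b)(H(x^\circ)-\inf H)/r^2$ calls.

In linearized mode, the lower bound on $\Pi$ in Lemma 3 holds for any anchor, so $H(x^\circ)-\inf H\le\Delta+\delta$. In contracted mode, $f-\ell$ is $2L$-Lipschitz, so $H(x^\circ)-\inf H\le\Delta+\delta+2L^2/b$. The total number of calls is therefore bounded independently of $N$, and Theorems 1 and 3 match up to an absolute constant.

## 6. Conclusions

For a Lipschitz convex term with an inexact oracle, convexification of the nonconvex term can stop at a level set by $L$ and the tolerances. Given a local solver for $h$, this yields limit points satisfying (13) for every locally Lipschitz $h$, with no threshold hypothesis.

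In the range of Theorem 3, and with $\epsilon^2=\mu\delta$, the optimal deterministic dimension-free number of calls to $f$ is
$$\Theta\big(L^2\Delta\,\epsilon^{-4}\min\{\rho,\ L^2/\delta\}\big).$$
The lower bound does not cover randomized methods, or methods that are given a complete description of $h$. Whether either can make fewer calls to $f$ is left open.
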